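# Score Matching Minimizes the Wasserstein Distance up to a Constant on the Line and a Logarithm in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon, Fan and Lee bounded the Wasserstein error of a score-based model by its score matching loss, assuming that the network is one-sided Lipschitz. We ask what the minimizer of that loss generates when the one-sided Lipschitz bound is imposed and the true score violates it. Let $\varepsilon$ be the Wasserstein distance from the data to the distributions whose scores obey the bound. In every dimension, the error of the minimizer is $O(\varepsilon\log(1/\varepsilon))$. On the line, for nonincreasing networks, it is at most $C\varepsilon$ with a universal constant. In every dimension $d\ge2$ the logarithm is necessary, however the loss is weighted in time: small wrinkles in the data make the optimal network shrink the whole distribution. The upper bounds require only a finite second moment of the data.

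## 1 Introduction

A score-based generative model [9, 17] adds noise to the data, fits a vector field to the score at each noise level, and uses this field to run the noise backward. The fitting loss bounds the Kullback–Leibler (KL) divergence between the data and the output [16].

Kwon, Fan and Lee [10] showed that the loss also bounds the Wasserstein distance $W_2$. Their constant grows exponentially with the one-sided Lipschitz constant of the network, so they experiment with restraining that constant. They report that this tightens the bound but raises the final loss and can damage the samples.

Once the true score is excluded from the class, the loss no longer goes to zero. Minimizing an upper bound on $W_2$ then need not resemble minimizing $W_2$. This leads to our question: *is the output of the constrained minimizer about as close to the data as the best distribution whose score satisfies the constraint?*

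The answer depends on the dimension.

> Constrained score matching minimizes $W_2$ up to a constant factor on the line (for nonincreasing networks), and up to exactly a logarithmic factor in every higher dimension.

With $\varepsilon$ the distance from the data to the distributions whose scores satisfy the constraint, the results are as follows.

- (Theorem 1) The minimizer has error $O(\varepsilon\log(1/\varepsilon))$. The dimension appears only inside the logarithm.
- (Theorem 2) On the line, the best nonincreasing network has error at most a universal constant times the distance from the data to the log-concave laws.
- (Theorem 3) In the plane, there are data within $8\eta$ of a degenerate Gaussian for which the minimizer has error at least $\eta\log(1/\eta)$. We identify its output to leading order.
- (Corollary 1) These results give the exact order of the sensitivity of the trained model to Wasserstein perturbations of the data.

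**Notations:** $\mathcal P_2$ is the set of laws on $\mathbb R^d$ with finite second moment. For $\mu\in\mathcal P_2$ we put $\mu_t=\mu*\mathcal N(0,t\,\mathrm{Id})$, and we identify laws with their densities. The density of $\mathcal N(0,v)$ on $\mathbb R$ is $\gamma_v$. The data law is $p_0$, the generated law is $q_0$, and $\|\cdot\|_t$ is the norm of $L^2(p_t)$. Constants $C$ may change from line to line.

## 2 Preliminaries and related works

### 2.1 The forward and reverse processes

The forward process is $X_t=X_0+B_t$, where $X_0\sim p_0$ and $B$ is a Brownian motion. Its law at time $t$ is $p_t$. Given a network $s_t(x)$ and a law $q_T$, samples are generated by

$$Y_t=Y_T+\int_t^T s_\theta(Y_\theta)\,d\theta+\bar B_{T-t},\qquad Y_T\sim q_T, \tag{1}$$

where $\bar B$ is a Brownian motion independent of $Y_T$. The process $X$ itself solves (1) with $s_t=\nabla\log p_t$ [1, 8]. We write $q_t$ for the law of $Y_t$. All statements about $q_0$ hold for every weak limit point of $q_t$ as $t\downarrow0$.

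Forward processes with drift $-\frac12\beta(t)x$, including continuous-time DDPM [9], reduce to this case by a dilation and a change of clock.

### 2.2 The constrained objective

Fix a function $L(t)\ge0$. Let $\mathcal K_t$ be the closed convex set of fields $s\in L^2(p_t;\mathbb R^d)$ such that

$$(s(x)-s(y))\cdot(x-y)\le L(t)|x-y|^2 \tag{2}$$

for all $x,y$ outside a null set. Let $s_t^*$ be the projection of $\nabla\log p_t$ onto $\mathcal K_t$, and let

$$r_t=\nabla\log p_t-s_t^*$$

be the residual. Under (2), the field $s^*$ minimizes

$$J_{SM}(s;\lambda)=\frac12\int_0^T\lambda(t)\,\|\nabla\log p_t-s_t\|_t^2\,dt$$

for all positive weights $\lambda$ at once. The laws whose scores satisfy the constraint, and the distance from the data to them, are

$$\mathcal M=\{\mu\in\mathcal P_2:\ D^2\log\mu_t\preceq L(t)\,\mathrm{Id}\ \text{ for }0<t\le T\},\qquad \varepsilon=\inf_{\mu\in\mathcal M}W_2(p_0,\mu).$$

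For $L\equiv0$, the class $\mathcal M$ consists exactly of the log-concave laws, including degenerate ones.

### 2.3 Related works

**Wasserstein bounds for score-based models.** The estimate of [10] has been extended to discretized samplers [3] and sharpened by reflection couplings [6]. Stéphanovitch [18] gives broad conditions on the data under which the true score satisfies (2) with an integrable $L$. Zhou [22] shows that a small loss alone does not imply Wasserstein convergence. The error bounds in these works take the loss as given, whereas we study what its constrained minimizer generates.

The closest result is due to Luo, Chada, Zhang and Yu [12]. They show that a $W_2$ shift of size $\varepsilon$ costs order $\varepsilon^2/t_0$ in loss on $[t_0,T]$, and in KL divergence at time $t_0$. Inserting this into Corollary 1 of [10] and optimizing $t_0$ gives the rate $\sqrt\varepsilon$. Theorem 1 is a short consequence of using the same estimate at all noise levels. Theorems 2 and 3 need finer information about the residual than its size.

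**Shape-constrained projections.** Feng, Kao, Xu and Samworth [7] identify the projection of a single univariate score onto nonincreasing functions. We use their formula; see [11] for related estimation theory. Barber and Samworth [2] show that the log-concave likelihood projection is locally Hölder-$1/4$ from $W_1$ to the Hellinger distance. Matsuda and Wong [13] study the $W_2$ projection onto univariate log-concave laws, which is the benchmark in Theorem 2.

## 3 Oracle inequalities in the Wasserstein space

### 3.1 Assumptions

**(A1)** $p_0,q_T\in\mathcal P_2$.

**(A2)** $L:(0,T]\to[0,\infty)$ is continuous and integrable. As in [10], we put $I(t)=\exp\int_0^tL$.

**(A3)** The network $s$ is Borel and locally bounded on $\mathbb R^d\times(0,T]$, and $s_t\in\mathcal K_t$ for every $t$.

The minimizer $s^*$ satisfies (A3), and (1) is well posed under (A3); see Appendix A. Imperfect training and initialization are measured by

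$$\mathcal E=\int_0^T\Big(\|\nabla\log p_t-s_t\|_t^2-\|r_t\|_t^2\Big)^{1/2}dt+W_2(p_T,q_T).$$

In particular, $\mathcal E=0$ when $s=s^*$ and $q_T=p_T$.

### 3.2 The main results

**Theorem 1.** *In every dimension,*

$$W_2(p_0,q_0)\le I(T)\Big[\varepsilon\Big(3+\log_+\frac{dT}{\varepsilon^2}\Big)+\mathcal E\Big].$$

On the line, the logarithm can be removed.

**Theorem 2.** *There is a universal constant $C$ such that, for $d=1$, $L\equiv0$ and every $T$,*

$$W_2(p_0,q_0)\le C\inf_{\mu\text{ log-concave}}W_2(p_0,\mu)+\mathcal E.$$

In the plane it cannot.

**Theorem 3.** *Fix $d\ge2$, $T>0$ and a bounded $L$, for instance $L\equiv0$. Let $p_0$ be the law of*

$$\big(\xi,\ 8\eta\cos(\xi/\sqrt\eta),\ 0,\dots,0\big),\qquad\xi\sim\mathcal N(0,1),$$

*so that $\varepsilon\le8\eta$. If $\eta$ is small enough and $\mathcal E\le\eta$, then*

$$W_1\Big(q_0,\ \mathcal N\big(0,(1-2\eta\log\tfrac1\eta)^2\big)\otimes\delta_0\Big)\le C\eta,$$

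*with $C$ independent of $\eta$. In particular, $W_2(p_0,q_0)\ge\eta\log(1/\eta)$.*

**Remark 1.** The linear score of $\mathcal N(0,1)\otimes\delta_0$ also satisfies (A3). Started from $p_T$, it generates a law within $16\eta$ of $p_0$, by Lemma 1 below. Passing from this network to $s^*$ raises the loss at no noise level, yet it multiplies the Wasserstein error by an unbounded factor.

### 3.3 Perturbation of the data

Theorem 3 of [10] bounds the effect of corrupted data by an expression that still contains the training losses. For the minimizer, these terms can be eliminated. With $\mathcal E=0$, define

$$\omega(\epsilon)=\sup\{W_2(q_0,\mu):\ \mu\in\mathcal M,\ W_2(p_0,\mu)\le\epsilon\}.$$

**Corollary 1.** *As $\epsilon\to0$:*

1. *If $d=1$ and $L\equiv0$, then $\omega(\epsilon)\asymp\epsilon$.*
2. *If $d\ge2$ and $L(t)=O(t^{-\alpha})$ for some $\alpha\in[0,1)$, then $\omega(\epsilon)\asymp\epsilon\log(1/\epsilon)$.*

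Theorems 1, 2 and 3 are proved in Appendices A, B and C. The corollary is proved at the end of Appendix C.

## 4 The main ideas of the proofs

Each dyadic range of noise levels moves the samples by $O(\varepsilon)$, and about $\log(1/\varepsilon)$ ranges matter. The question is whether these displacements add up.

On the line they are almost orthogonal. For each log-concave $\mu$ we define a dissipation $\mathcal D_t$ in Appendix B. Its first part is the rate at which the heat flow decreases $W_2^2(p_t,\mu_t)$, a term of the kind that is discarded by its sign in [10, Lemma 2].

**Proposition 1.** *Let $d=1$ and $L\equiv0$. Then $t\|r_t\|_t^2\le\mathcal D_t$ and $\int_0^\infty\mathcal D_t\,dt\le3W_2^2(p_0,\mu)$.*

**Proposition 2.** *In the same setting, for all $t'\ge t>0$,*

$$t\,\mathbb E\big|\mathbb E[r_t(X_t)\mid X_{t'}]\big|^2\le C\,(t/t')^{1/30}\,\mathcal D_t .$$

In the plane the displacements can line up. A field that pulls samples vertically toward a wrinkled curve has shear. Condition (2) allows this shear only if the field also contracts horizontally. In the example of Theorem 3, the best compromise follows half of each wrinkle and contracts at rate $2\eta/t$. This happens throughout $\eta^2\ll t\ll\eta$, and

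$$\int_{\eta^2}^{\eta}\frac{2\eta}t\,dt=2\eta\log\frac1\eta .$$

## 5 Discussions

**Scope.** The results concern the population loss and the continuous-time sampler. The benchmark $\mathcal M$ consists of laws whose own scores satisfy (2), not of all laws that some drift satisfying (2) could generate. The constants and the exponent $1/30$ are not optimized.

**Other constraints.** We do not know whether Theorem 2 extends to every integrable $L$. The optimal field in Theorem 3 is not a gradient to leading order, so the sharp rate for gradient networks also remains open.

## 6 Conclusion

Under a one-sided Lipschitz constraint, score matching nearly attains the Wasserstein error of the best law whose score obeys the constraint. For nonincreasing networks on the line, the gap is a constant factor. In higher dimensions it is logarithmic, and no weighting of the noise levels removes it.

## A Proof of Theorem 1

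### A.1 Technical preliminaries

For $s\in\mathcal K_t$, the field $L(t)x-s(x)$ agrees almost everywhere with a maximal monotone operator defined on all of $\mathbb R^d$. Its Yosida approximations are Lipschitz and monotone, and they converge almost everywhere with domination [5]. Hence Lipschitz fields are dense in $\mathcal K_t$.

By Arzelà–Ascoli, there is then one countable family of monotone maps $A_n$ such that the fields $L(t)x-A_n(x)$ are dense in $\mathcal K_t$ for every $t$. Selecting near-minimizers from this family gives a Borel version of $s^*$.

A monotone map is bounded on a ball by a constant times its $L^1$ norm on a larger ball. Also $\|s_t^*\|_t\le\|\nabla\log p_t\|_t\le\sqrt{d/t}$, and $p_t$ is locally bounded below. Thus $s^*$ satisfies (A3).

Under (A3), equation (1) has a unique local strong solution [20]. It has densities for $t<T$ by Girsanov's theorem, and (2) excludes explosion.

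The following is a pathwise form of [10, Theorem 1].

**Lemma 1.** *Let $Z$ solve (1) with the same noise as $Y$ and with a drift $b$, and suppose that $Z_t$ has a density for each $t$. For $0<t<t'\le T$, almost surely,*

$$|Z_t-Y_t|\le I(T)\Big(|Z_{t'}-Y_{t'}|+\int_t^{t'}|b_\theta-s_\theta|(Z_\theta)\,d\theta\Big).$$

*Proof.* The difference $Z-Y$ is absolutely continuous. By (2), $-\frac d{dt}|Z-Y|\le L|Z-Y|+|b-s|(Z)$ almost everywhere. Apply Grönwall's lemma. ∎

The projection inequality $\|s_t-s_t^*\|_t^2+\|r_t\|_t^2\le\|\nabla\log p_t-s_t\|_t^2$ gives

$$\int_0^T\|s_t-s_t^*\|_t\,dt+W_2(p_T,q_T)\le\mathcal E. \tag{3}$$

Taking $Z=X$ in Lemma 1, with $X_T$ and $Y_T$ optimally coupled, we obtain

$$W_2(p_t,q_t)\le I(T)\Big(\int_t^T\|r_\theta\|_\theta\,d\theta+\mathcal E\Big). \tag{4}$$

### A.2 Proof

For $p_0,\mu\in\mathcal P_2$, the relative de Bruijn identity [19] states that

$$\int_t^\infty\|\nabla\log p_\theta-\nabla\log\mu_\theta\|_\theta^2\,d\theta=2\,\mathrm{KL}(p_t\|\mu_t).$$

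If $\mu\in\mathcal M$, the eigenvalues of $D^2\log\mu_t$ lie in $[-1/t,L(t)]$, so $\nabla\log\mu_t\in\mathcal K_t$. Therefore

$$\int_t^T\|r_\theta\|_\theta^2\,d\theta\le2\,\mathrm{KL}(p_t\|\mu_t)\le\frac{W_2^2(p_0,\mu)}t, \tag{5}$$

where the last step uses the joint convexity of KL, as in [12]. Since $0\in\mathcal K_t$, we also have $\|r_t\|_t\le\sqrt{d/t}$.

If $\varepsilon=0$, then $r=0$ and (4) suffices. Otherwise put $t_0=\min(T,\varepsilon^2/d)$ and $\Lambda=\log(T/t_0)$. By Fubini's theorem and (5),

$$\int_{t_0}^Tt\|r_t\|_t^2\,dt=t_0\int_{t_0}^T\|r_t\|_t^2\,dt+\int_{t_0}^T\!\!\int_t^T\|r_\theta\|_\theta^2\,d\theta\,dt\le\varepsilon^2(1+\Lambda).$$

The Cauchy–Schwarz inequality now gives

$$\int_0^T\|r_t\|_t\,dt\le2\sqrt{dt_0}+\varepsilon\sqrt{\Lambda(1+\Lambda)}\le\varepsilon(3+\Lambda).$$

Insert this into (4) and use the lower semicontinuity of $W_2$. ∎

## B Proof of Theorem 2

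Fix a log-concave $\mu$. Let $P_t$ and $M_t$ be the quantile functions of $p_t$ and $\mu_t$. Omitting the index $t$, define on $(0,1)$

$$J=p_t\circ P,\qquad G=\mu_t\circ M,\qquad e=J-G,\qquad\delta=\frac{e^2}{JG}=\frac JG+\frac GJ-2,$$

and set

$$\mathcal D_t=\int_0^1(\delta+t\,e'^2)\,du .$$

In this appendix $\|\cdot\|$ is the norm of $L^2(0,1)$, $\bar u=\min(u,1-u)$, and all constants are universal.

We have $P'=1/J$ and $J'=(\log p_t)'\circ P$. The function $J$ vanishes at $0$ and $1$, and $\|J'\|^2\le1/t$. The same statements hold for $M$ and $G$, and $G$ is concave.

Let $\ell$ be the least concave majorant of $J$. By [7, Theorem 2], $s_t^*\circ P=\ell'$. Hence $r_t\circ P=J'-\ell'$, which has mean zero.

### B.1 From Propositions 1 and 2 to the theorem

Couple $X$ and $Y$ as in (4), and put $\Delta=X-Y$. Then

$$-\dot\Delta_t=r_t(X_t)+(s_t^*-s_t)(X_t)+[s_t(X_t)-s_t(Y_t)].$$

The bracket has the sign opposite to that of $\Delta_t$. Integrate from $t$ to the next zero of $\Delta$, or to $T$ if there is none. This gives

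$$|\Delta_t|\le|\Delta_T|+\int_0^T|s_\theta^*-s_\theta|(X_\theta)\,d\theta+2S,\qquad S=\sup_{t>0}\Big|\int_t^Tr_\theta(X_\theta)\,d\theta\Big|.$$

By (3), it suffices to prove $\mathbb ES^2\le CW_2^2(p_0,\mu)$.

We use McLeish's martingale decomposition [14]. Put $t_k=2^{-k}T$ and $\mathcal F_k=\sigma(X_t:t\ge t_{k+1})$ for $k\in\mathbb Z$. For $k\ge0$, put

$$A_k=\int_{t_{k+1}}^{t_k}r_t(X_t)\,dt,\qquad a_k=\int_{t_{k+1}}^{t_k}\mathcal D_t\,dt .$$

The Markov property, the Cauchy–Schwarz inequality and Proposition 2 give

$$\mathbb E\big|\mathbb E[A_k\mid\mathcal F_{k-j}]\big|^2\le C2^{-j/30}a_k\qquad(j\ge0).$$

Thus $A_k=\sum_{j\ge0}d_{k,j}$ in $L^2$, where $d_{k,j}=\mathbb E[A_k\mid\mathcal F_{k-j}]-\mathbb E[A_k\mid\mathcal F_{k-j-1}]$. For fixed $j$ these are martingale differences in $k$. By Doob's inequality,

$$\Big(\mathbb E\sup_n\Big|\sum_{k\le n}A_k\Big|^2\Big)^{1/2}\le C\sum_{j\ge0}2^{-j/60}\Big(\sum_ka_k\Big)^{1/2}.$$

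An incomplete dyadic interval contributes at most $\sup_k\int_{t_{k+1}}^{t_k}|r_t(X_t)|\,dt$, whose second moment is at most $\sum_ka_k$. Finally, $\sum_ka_k\le3W_2^2(p_0,\mu)$ by Proposition 1. ∎

### B.2 Proof of Proposition 1

Since $G'$ is nonincreasing, it competes with $\ell'$ in the projection. Hence $\|r_t\|_t\le\|e'\|$, which is the first claim.

In quantile coordinates the heat equation reads $\partial_tP=-\frac12J'$ and $\partial_tM=-\frac12G'$. This gives the classical dissipation formula (compare [4])

$$\frac d{dt}\|P-M\|^2=-\int(P-M)\,e'=\int\Big(\frac1J-\frac1G\Big)e=-\int\delta .$$

There are no boundary terms. Indeed $|e|\le\sqrt{\bar u}\,\|e'\|$, while monotone functions in $L^2(0,1)$ are $o(\bar u^{-1/2})$ at the endpoints. Consequently

$$\int_0^\infty\!\!\int_0^1\delta\,du\,dt\le W_2^2(p_0,\mu). \tag{6}$$

Next let $\Psi=G/J-1-\log(G/J)$, so that $0\le\Psi\le\delta$. From $\partial_t(1/J)=-\frac12J''$ and $\partial_tG=\frac12G^2G''$ we get

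$$\partial_t\Psi=\tfrac12\,e\,e''+\frac{e^2}{2J}\,G''\le\tfrac12\,e\,e''.$$

Integrate against cutoffs $\chi_n\uparrow1$ with $|\chi_n'|\le C\bar u^{-1}\mathbf 1_{\{\bar u<1/n\}}$. By Hardy's inequality $\|e/\bar u\|\le2\|e'\|$, the error $\int\chi_n'\,e\,e'$ tends to zero and is bounded by $C/t$. Hence

$$\int_t^\infty\|e_\theta'\|^2\,d\theta\le2\int\Psi_t\le2\int\delta_t .$$

Integrating in $t$ and using (6) yields $\int_0^\infty t\|e_t'\|^2\,dt\le2W_2^2(p_0,\mu)$. ∎

### B.3 Two lemmas on the concave majorant

Proposition 2 is invariant under Brownian scaling, so from now on $t=1$ and $\mathcal D=\mathcal D_1$.

The distribution function $F$ of $p_1$ is a Gaussian convolution of a nonnegative function, so $(\log F)''\ge-1$. Multiplying by $2(\log F)'$ and integrating gives

$$\Big(\frac{J(v)}v\Big)^2\ge\Big(\frac{J(u)}u\Big)^2-2\log\frac vu\quad(u<v),\qquad\Big(\frac{J(u)}u\Big)^2\le2\log\frac1u . \tag{7}$$

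The second inequality is the limit $v\to1$ of the first. Both also hold for $G$, and after the reflection $u\mapsto1-u$.

For $u\le\frac12$ define

$$\Gamma(u)=\int_0^1\delta(v)\min\Big(\frac v{u^2},\frac1v\Big)\,dv .$$

For $u>\frac12$ use the reflected definition. By Fubini's theorem, $\int_0^1\Gamma\le4\mathcal D$.

**Lemma 2.** *For $K\ge10$, we have $\ell\le KG+6\,\bar u\sqrt{\Gamma/K}$.*

*Proof.* Put $\Gamma_0(v)=\int_v^1\delta(w)\,dw/w$. Suppose that $J(v)>KG(v)$, and let $m=J(v)/v$. By (7), the interval $[v,\,v\exp(m^2/4)]$ lies in $(0,1)$, and $J(w)/w\ge m/\sqrt2$ on it. By concavity, $G(w)/w<m/K$ there. So $\delta\ge K/2$ on this interval, and $\Gamma_0(v)\ge Km^2/8$. Thus, for every $v$,

$$J(v)\le KG(v)+v\sqrt{8\Gamma_0(v)/K}.$$

For $u\le\frac12$, write $u=\lambda\alpha+(1-\lambda)\beta$ with $\alpha\le u\le\beta$ and $\ell(u)=\lambda J(\alpha)+(1-\lambda)J(\beta)$. We have

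$$\alpha^2\Gamma_0(\alpha)\le u^2\Gamma(u),\qquad\Gamma_0(\beta)\le\Gamma(u),\qquad(1-\lambda)\beta\le u.$$

The concavity of $G$ finishes the proof for $u\le\frac12$. The other half follows by reflection. ∎

Call the components of $\{\ell>J\}$ *gaps*. Put $\kappa=(\ell-G)_+$. On a gap, $\ell$ is affine, $\kappa$ is convex and $\kappa\ge e_+$. Outside the gaps, $\kappa=e_+$. Let $\kappa^\circ=\kappa-\inf_O\kappa$ on each gap $O$, and $\kappa^\circ=0$ elsewhere.

**Lemma 3.** $\displaystyle\int_0^1\kappa^\circ|\kappa'|/\ell\le3\mathcal D$.

*Proof.* Fix a gap $O=(\alpha,\beta)$ and put $Q=\int_Oe_+|e'|/\ell$. By reflection we may assume that $\ell$ is nondecreasing on $O$. Let $u_0\in[\alpha,\beta]$ minimize $\kappa$.

For $u\in(\alpha,u_0)$ we have $e_+(\alpha)\ge\kappa(u)\ge e_+(u)$. So $e_+$ takes the value $\kappa(u)$ at some point of $[\alpha,u]$, where $\ell$ is no larger than $\ell(u)$. The area formula therefore gives $\int_\alpha^{u_0}\kappa|\kappa'|/\ell\le Q$.

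For $u\in(u_0,\beta)$, convexity gives

$$\kappa^\circ(u)\le\kappa^\circ(\beta)\frac{u-u_0}{\beta-u_0}\le\kappa^\circ(\beta)\frac{\ell(u)}{\ell(\beta)}.$$

Since $0\le\kappa^\circ(\beta)\le e_+(\beta)-e_+(u_0)$, it follows that

$$\int_{u_0}^\beta\frac{\kappa^\circ\kappa'}\ell\le\frac{\kappa^\circ(\beta)^2}{\ell(\beta)}\le\frac{e_+(\beta)^2-e_+(u_0)^2}{\ell(\beta)}\le2Q.$$

Sum over the gaps and use $e_+/\ell\le e_+/J\le\sqrt\delta$. ∎

### B.4 Proof of Proposition 2

Write $r=J'-\ell'$ and $t'=1+\tau$, with $\tau=K^{30}$. We know that $\|r\|^2\le\min(1,\mathcal D)$. We may therefore assume that $K$ exceeds any given universal constant, and that $\mathcal D\le K^3$.

Let $\Phi$ be bounded, with $\mathbb E\Phi(X_{t'})=0$ and $\mathbb E\Phi(X_{t'})^2\le1$. Put

$$\zeta(u)=\mathbb E\,\Phi(P(u)+B_\tau),\qquad N(u)=\big(\mathbb E\,\Phi(P(u)+B_\tau)^2\big)^{1/2}.$$

Then $\int\zeta=0$ and $\|\zeta\|\le\|N\|\le1$. Since $r$ has mean zero, by duality it suffices to prove

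$$\Big|\int_0^1r\zeta\Big|\le C\sqrt{\mathcal D/K}. \tag{8}$$

**Step 1: the test function.** Put $\Theta=\exp\big((P(u)-P(v))^2/\tau\big)$. The Cauchy–Schwarz inequality, applied to the ratio of two Gaussian kernels, gives the Harnack bounds (see [21])

$$\zeta(u)^2\le\Theta\,N(v)^2,\qquad|\zeta(u)-\zeta(v)|^2\le(\Theta-1)\,N(v)^2. \tag{9}$$

Since $G/J\le2+\delta$, we also have

$$P(v)-P(u)\le\int_u^v\frac{2+\delta}G\qquad(u<v). \tag{10}$$

Finally, let $z(x)=\mathbb E\Phi(x+B_\tau)$ and $a=(\log p_1)'$. Then $a'\ge-1$ and $\int z'^2p_1\le1/\tau\le1$. Integration by parts gives

$$\|J'\zeta\|^2=\int a^2z^2p_1=-\int(a'z^2+2azz')\,p_1\le1+2\|J'\zeta\|.$$

Hence $\|J'\zeta\|\le3$.

**Step 2: negligible sets.** Put $H=G/\bar u$. Call a set $E$ *negligible* if $\int_E(1+H^2)\le4\mathcal D/K^3$. By concavity and Lemma 2,

$$|\ell'|\le\ell/\bar u\le KH+6\sqrt{\Gamma/K}.$$

So every negligible set satisfies

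$$\int_E|r\zeta|\le|E|^{1/2}\|J'\zeta\|+\|\ell'\mathbf 1_E\|\le C\sqrt{\mathcal D/K}.$$

We will discard two such sets.

Split $(0,1)$ into the *blocks* $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections. On a block, each of the concave functions $G$ and $\ell$ varies by a factor of at most $2$.

Let $G_B$ be the maximum of $G$ on a block $B$. Call $B$ *wide* if $|B|\ge K^5G_B$, and *thin* otherwise. On wide blocks $H\le1$. On thin blocks $H\ge1/(4K^5)$.

**Step 3: thin blocks.** Discard from the thin blocks the negligible set $\{\Gamma>K^3(1+H^2)\}$. We show that $\int\zeta^2\le C/K$ over what remains. Since $\|r\|^2\le\mathcal D$, this bounds the contribution to (8).

First consider a remaining point $u\le K^{-2}$. Put $n=\lfloor H(u)^2\rfloor$, $u_1=u\exp(n/8)$ and $v=Ku_1$. By (7), $v\le Ku^{3/4}\le\frac12$, and $H\ge H(u)/2$ on $[u,u_1]$. By concavity, $G\ge G(u_1)/2$ on $[u_1,v]$. Hence $H\ge H(u)/(4K)$ on $[u,v]$, and (10) gives

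$$P(v)-P(u)\le\frac{4K}{H(u)}\Big(2\log K+\frac n4+\Gamma(u)\Big)\le CK^9\sqrt{1+n}.$$

By (9),

$$\zeta(u)^2\le\exp\big((1+n)/16\big)\,N\big(K\exp(n/8)\,u\big)^2.$$

Integrating over the points with a given $n$ gives at most $CK^{-1}\exp(-n/16)$. These bounds sum to $C/K$. Points $u\ge1-K^{-2}$ are handled by reflection.

Next suppose that a thin block meets $V=[K^{-2},1-K^{-2}]$. Then $\max G\ge K^{-7}/4$, so $G\ge K^{-9}/4$ on $V$ by concavity. By (10), $\operatorname{osc}_VP\le CK^{12}$. By (9), $|\zeta(u)-\zeta(v)|\le N(v)/K$ for $u,v\in V$. Integrate over $v\in V$ and use $|\int_V\zeta|=|\int_{V^c}\zeta|\le\sqrt2/K$. This gives $|\zeta|\le C/K$ on $V$.

**Step 4: wide blocks.** Cut each wide block $B$ into *cells* $U$ with $K^5G_B\le|U|\le2K^5G_B$. Put $\mathcal D(U)=\int_U(\delta+e'^2)$. The cells with $\mathcal D(U)>K^3|U|$ form a negligible set, which we discard.

On a remaining cell, (10) gives $\operatorname{osc}_UP\le CK^8$. By (9), $\zeta$ differs from its mean on $U$ by at most $N/K$. Since $r=(J-\ell)'$, the Cauchy–Schwarz inequality yields

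$$\Big|\sum_U\int_Ur\zeta\Big|\le\frac{\|r\|}K+\Big(\sum_U\frac{\operatorname{osc}_U(\ell-J)^2}{|U|}\Big)^{1/2}. \tag{11}$$

Now $\ell-J=\kappa+(\min(\ell,G)-J)$, and the last term is at most $|e|$ in absolute value. So it remains to bound $\sup_U|e|$ and $\operatorname{osc}_U\kappa$.

*The bound on $e$.* Some point of $U$ has $\delta\le K^3$, and $\operatorname{osc}_Ue\le K^{3/2}|U|$. Hence $J\le CK^8G_B$ on $U$, and so $|e|\le CK^4G_B\sqrt\delta$ there. Therefore

$$\sup_Ue^2\le\frac1{|U|}\int_Ue^2+2\int_U|ee'|\le CK^4G_B\,\mathcal D(U)\le\frac CK\,|U|\,\mathcal D(U). \tag{12}$$

*The bound on $\kappa$.* If $\ell>2KG$ throughout $U$, Lemma 2 gives $|\kappa'|\le2\ell/\bar u\le C\sqrt{\Gamma/K}$ on $U$. Then

$$(\operatorname{osc}_U\kappa)^2\le\frac CK\,|U|\int_U\Gamma. \tag{13}$$

Otherwise $\ell\le4KG_B\le4|U|/K^4$ on $U$. Since $\kappa=e_+$ outside the gaps,

$$\operatorname{osc}_U\kappa\le\sup_U|e|+2\sup_O\operatorname{osc}_{O\cap U}\kappa .$$

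For each gap $O$ we have $\kappa^\circ\ge0$, and so

$$(\operatorname{osc}_{O\cap U}\kappa)^2\le2\int_{O\cap U}\kappa^\circ|\kappa'|\le\frac{8|U|}{K^4}\int_U\frac{\kappa^\circ|\kappa'|}\ell. \tag{14}$$

By (12)–(14), Lemma 3 and $\int\Gamma\le4\mathcal D$, the last sum in (11) is at most $C\mathcal D/K$. This proves (8). ∎

## C Proofs of Theorem 3 and Corollary 1

We treat $d=2$, with coordinates $(x,y)$. For $d>2$, give the extra coordinates $z$ their exact drift $-z/t$, multiply all densities by their Gaussian density, and pad the vector $v$ below with zeros.

The proof uses $T$ and $L$ only through the bounds

$$I(T)\le C,\qquad\int_0^\eta L\le C\eta,\qquad\eta\le T\le\eta^{-C}. \tag{15}$$

Put $h(x)=4\eta\cos(x/\sqrt\eta)$. Then $X_0=(\xi,2h(\xi))$, $|h'|\le4\sqrt\eta$ and $\eta h''=-h$. Let $\mu=\mathcal N(0,1)\otimes\delta_0$, which belongs to $\mathcal M$. We have

$$p_t(x,y)=\gamma_{1+t}(x)\,\mathbb E\big[\gamma_t(y-2h(\xi))\mid X_t^1=x\big]. \tag{16}$$

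For $|c|\le8\eta$ and $t\ge\eta^2$,

$$\Big|\log\frac{\gamma_t(y-c)}{\gamma_t(y)}\Big|\le32\,\frac\eta{\sqrt t}\Big(1+\frac{|y|}{\sqrt t}\Big). \tag{17}$$

### C.1 The optimal network

**Lemma 4.** *Let $b_t(x,y)=\frac1t\big(-2\eta x,\ h(x)-y\big)$. Then $\int_{\eta^2}^\eta\|s_t^*-b_t\|_t\,dt\le C\eta$.*

*Proof.* Fix $t\in[\eta^2,\eta]$. Let $\Pi$ be the projection in $L^2(p_t)$ onto the cone defined by (2) with $L=0$. We construct a field whose projection is known exactly, and then show that it is close to the score.

*A feasible field.* Put

$$a(x)=\frac14\int_0^xh'^2=2\eta x-\eta^{3/2}\sin(2x/\sqrt\eta),\qquad\tilde s=\frac1t\big(-a(x),\ h(x)-y\big).$$

For $w\in\mathbb R^2$,

$$w^\top(\nabla\tilde s)\,w=-\frac1t\Big(w_2-\frac{h'}2w_1\Big)^2 .$$

So $\tilde s$ lies in the cone, and this quadratic form vanishes on $v=(1,h'/2)$.

*A dual certificate.* We use a rank-one stress along $v$, in the spirit of the theory of wrinkled membranes [15]. Let $\rho=\gamma_{1+t}(x)\,\gamma_t(y-h(x)/2)$. Then $\nabla\cdot(\rho v)=-\frac x{1+t}\rho$ and $(v\cdot\nabla)v=(0,h''/2)$. Define

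$$\tilde r=-\frac{2\eta}{t\,p_t}\,\nabla\cdot(\rho\,v\otimes v)=\frac\rho{t\,p_t}\Big[\frac{2\eta x}{1+t}\,v+(0,h)\Big].$$

By (16) and (17), $\tilde r\in L^2(p_t)$. For every Lipschitz field $f$,

$$\int f\cdot\tilde r\ p_t=\frac{2\eta}t\int\rho\ v^\top(\nabla f)\,v .$$

This vanishes for $f=\tilde s$. By density, $\int f\cdot\tilde r\,p_t\le0$ on the whole cone. Hence $\Pi(\tilde s+\tilde r)=\tilde s$.

*Comparison with the score.* Differentiating

$$p_t(x,y)=\int\gamma_t(w)\,\gamma_1(x-w)\,\gamma_t\big(y-2h(x-w)\big)\,dw$$

gives

$$t\,\partial_x\log p_t=\mathbb E\big[-t\xi+2h'(\xi)B_t^{(2)}\mid X_t\big],\qquad t\,\partial_y\log p_t=\mathbb E\big[2h(\xi)\mid X_t\big]-y,$$

where $B^{(2)}$ is the second coordinate of $B$. Since $|h'|\le4\sqrt\eta$ and $\max(t,\eta^{3/2})\le\sqrt{\eta t}$, it follows that

$$\big\|t(\nabla\log p_t-\tilde s)-(2\eta x,h)\big\|_t\le C\sqrt{\eta t}.$$

By (16) and (17), $\|(1+|x|)(\rho/p_t-1)\|_t\le C\eta/\sqrt t$. Therefore

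$$\big\|t\tilde r-(2\eta x,h)\big\|_t\le C\big(\sqrt{\eta t}+\eta^2/\sqrt t\big).$$

Since $\Pi$ is nonexpansive and $|\tilde s-b_t|\le\eta^{3/2}/t$, we obtain

$$\|\Pi\nabla\log p_t-b_t\|_t\le C\big(\sqrt{\eta/t}+\eta^2t^{-3/2}\big).$$

Finally, $s_t^*=L(t)\,\mathrm{id}+\Pi(\nabla\log p_t-L(t)\,\mathrm{id})$, where $\mathrm{id}$ is the identity field. The map $f\mapsto f-\Pi f$ is also nonexpansive, so

$$\|s_t^*-\Pi\nabla\log p_t\|_t\le L(t)\|\mathrm{id}\|_t\le CL(t).$$

The last two bounds integrate to $O(\eta)$ over $[\eta^2,\eta]$. ∎

### C.2 Proof of Theorem 3

**Noise levels above $\eta$.** Let $c=2h(\xi)$, and let $c'$ be a conditionally independent copy of $c$ given $X_t^1$. Given $X_t^1$, the variable $\xi$ is Gaussian with variance $t/(1+t)$. Using (15), for $\eta\le t\le T$,

$$\big|\mathbb E[c\mid X_t^1]\big|\le8\eta\exp\Big(-\frac t{2\eta(1+t)}\Big)\le C\eta\sqrt{\eta/t}.$$

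By (16) and the bound $|cc'|/t\le1$,

$$\mathrm{KL}(p_t\|\mu_t)\le\chi^2(p_t\|\mu_t)=\mathbb E\exp(cc'/t)-1\le\frac{\mathbb E[cc']}t+\frac{C\eta^4}{t^2}\le\frac{C\eta^3}{t^2}.$$

By (5), the integral of $\|r_\theta\|_\theta$ over $[t,\min(2t,T)]$ is at most $C\eta^{3/2}t^{-1/2}$. Sum over $t=2^k\eta$ and apply (4). This gives $W_2(p_\eta,q_\eta)\le C\eta$, and hence $W_2(\mu_\eta,q_\eta)\le C\eta$.

**Noise levels between $\eta^2$ and $\eta$.** Couple $Z_\eta\sim\mu_\eta$ optimally with $Y_\eta$. Run $Z$ backward with the drift $b_t$ and the same noise as $Y$.

The first coordinate $Z_t^1$ is $(t/\eta)^{2\eta}Z_\eta^1$ plus independent Gaussian noise of variance at most $\eta$. So it is a centered Gaussian with variance

$$V_t=(t/\eta)^{4\eta}+O(\eta)\in[\tfrac12,\tfrac32].$$

The second coordinate is

$$Z_t^2=\Xi_t+t\int_t^\eta h(Z_\theta^1)\,\theta^{-2}\,d\theta,$$

where $\Xi_t\sim\mathcal N(0,t)$ is independent of the path of $Z^1$. The last term is at most $4\eta$ in absolute value. By (16) and (17), the density $\nu_t$ of $Z_t$ therefore satisfies

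$$\int\nu_t^2/p_t\le C. \tag{18}$$

Lemma 1, the Cauchy–Schwarz inequality, (18), (3) and Lemma 4 now give

$$\mathbb E|Y_{\eta^2}-Z_{\eta^2}|\le C\eta+C\int_{\eta^2}^\eta\|s_t-b_t\|_t\,dt\le C\eta .$$

**Noise levels below $\eta^2$.** Continue $Z$ with the true score $\nabla\log p_t$ as its drift. On $(0,\eta^2]$, its path law has density $(\nu_{\eta^2}/p_{\eta^2})(X_{\eta^2})$ with respect to the path law of $X$. This density is bounded in $L^2$ by (18). Hence $\mathbb E|Z_t-Z_{\eta^2}|\le C\eta$ for $t\le\eta^2$, and Lemma 1 gives

$$\mathbb E|Y_t-Z_t|\le C\eta+C\Big(\int_0^{\eta^2}\sqrt{d/\theta}\,d\theta+\mathcal E\Big)\le C\eta .$$

Thus $W_1(q_0,\nu_{\eta^2})\le C\eta$. Under $\nu_{\eta^2}$, the second coordinate has mean absolute value $O(\eta)$. The first is Gaussian with standard deviation

$$\sqrt{V_{\eta^2}}=1-2\eta\log(1/\eta)+O(\eta).$$

This proves the first claim. Testing against the 1-Lipschitz function $|x|$ gives, for small $\eta$,

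$$W_2(p_0,q_0)\ge2\sqrt{2/\pi}\ \eta\log(1/\eta)-C\eta\ge\eta\log(1/\eta).\qquad∎$$

### C.3 Proof of Corollary 1

The upper bounds follow from Theorems 1 and 2 and the triangle inequality. A translate of a law in $\mathcal M$ is reproduced exactly, so $\omega(\epsilon)\ge\epsilon$.

For $d\ge2$, dilate the data of Theorem 3 by $\sigma=\eta^{1/(1-\alpha)}$. Dividing space by $\sigma$ and time by $\sigma^2$ returns to the original data, with horizon $T/\sigma^2$ and constraint $\sigma^2L(\sigma^2t)$. The factor $I(T)$ is unchanged, and

$$\int_0^\eta\sigma^2L(\sigma^2t)\,dt\le C\sigma^{2(1-\alpha)}=C\eta^2 .$$

So (15) holds. With $\epsilon=8\sigma\eta$, we conclude that

$$\omega(\epsilon)\ge\sigma\eta\log(1/\eta)-\epsilon\ge c\,\epsilon\log(1/\epsilon)$$

for some $c>0$ and all small $\epsilon$. ∎
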